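\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem*{remark}{Remark}

\begin{document}
\begin{center}
{\bf\textsc{Upper and Lower Class Functions for Maximum Likelihood in Single Server Queues without Smoothness Assumptions}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
An exact integral test is obtained for the maximized likelihood ratio of a $GI/G/1$ queue. The model need not be smooth, the supports may depend on the parameter, and the traffic intensity is arbitrary. The model enters the test only through a Hellinger packing number. The exact almost sure order of the error of the maximum likelihood estimator is found under the same conditions. For exponential families the test yields the theorem of Acharya and Singh, and a joint version of it, assuming only finite means.
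\end{abstract}

\textbf{Key Words:} $GI/G/1$ queue, Maximum likelihood estimator, Integral test, Non-regular models, Hellinger distance.

\textbf{AMS subject classifications:} 60K25, 60F15, 62F12

\section{Introduction}
Likelihood inference for queues goes back to Clarke (1957), who treated the $M/M/1$ system. For $GI/G/1$ queues built from exponential families, Basawa and Prabhu (1988) established consistency and asymptotic normality of the maximum likelihood estimator (MLE), and Acharya (1999) bounded the error of the normal approximation.

Throughout, $h$ is a positive non-decreasing function tending to infinity. It is an upper class function for a process $Y(T)$ if $P\{Y(T)>h(T)\text{ i.o. as }T\to\infty\}=0$, and a lower class function if this probability is $1$. Put
\[
J_\nu(h)=\int_4^\infty h^\nu(T)\,e^{-h^2(T)/2}\,\frac{dT}{T}.
\]
The main theorem of Acharya and Singh (2020) states that convergence of $J_1(h)$ decides the class of $h$ for the standardized MLE. It concerns one-parameter exponential families, under two concentration conditions on the numbers of arrivals and departures.

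For sums of independent variables this is the classical test of Kolmogorov and Erd\H{o}s; see Feller (1946), and Dierickx and Einmahl (2018) for vectors. Such results apply to an estimator only when it is very close to a sum. This fails in simple queueing models, for instance when the minimum service time is unknown. For sample minima there is a separate test, due to Robbins and Siegmund (1972), which corresponds to $J_2$. The closest general result that we know is that of Gassiat and van Handel (2013) for independent samples. Under a local bracketing condition they bound the maximized log likelihood ratio by a multiple of $\log\log n$. They identify the constant under a further entropy and envelope condition on the normalized scores. They also treat composite hypotheses, which we do not.

Our aim is an exact test that needs no expansion of the likelihood. We measure the deviation of the MLE by the root $R_T$ of the likelihood ratio statistic. In exponential families $R_T$ is asymptotically the standardized error of the MLE, and it remains meaningful when there is no Fisher information. Theorem \ref{t1} shows that the class of $h$ is decided by
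\[
\int^\infty N(T)\,e^{-h^2(T)/2}\,\frac{dT}{T},
\]
where $N(T)$ counts the distinguishable parameter values at Hellinger distance about $(T^{-1}\log\log T)^{1/2}$ from the true one. The tests $J_1$ and $J_2$ above are special cases, and shifted gamma service times lead to $J_\nu$ with non-integer $\nu$. Theorem \ref{t2} gives the exact order of the Hellinger error of the MLE. Theorem \ref{t3} deduces the test of Acharya and Singh without their concentration conditions, and extends it to both estimators jointly.

Several tools are borrowed. We integrate a maximized likelihood, as in Shtarkov (1987), and control it by Hellinger brackets, as in Wong and Shen (1995). Change of measure and bounds on the overshoot are standard in sequential analysis (Lorden (1970), Siegmund (1985)). The second moment argument is of the type used by Kochen and Stone (1964).

\section{The Maximum Likelihood Estimator}
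A first customer arrives at an empty single server queue at time $0$, and service is in order of arrival. The interarrival times $u_i$ and service times $v_i$ are all independent, with densities $f_\theta$ and $g_\theta$ on $(0,\infty)$. The parameter ranges over an arbitrary set $\Theta$. We write $p_\theta(u,v)=f_\theta(u)g_\theta(v)$. A subscript $0$ refers to the true value $\theta_0$, and $P_0$ is taken to be complete.

Let $A(T)$ and $D(T)$ count the arrivals and departures in $(0,T]$. Let $u_T^*$ and $v_T^*$ be the elapsed parts of the current interarrival and service times, with $v_T^*=0$ if the server is idle. The exact likelihood of the history up to $T$ is
\begin{equation}\label{lik}
L_T(\theta)=\prod_{i=1}^{A(T)}f_\theta(u_i)\prod_{i=1}^{D(T)}g_\theta(v_i)
\int_{u_T^*}^\infty f_\theta\int_{v_T^*}^\infty g_\theta .
\end{equation}
Put
\[
Z_T(\theta)=\frac{L_T(\theta)}{L_T(\theta_0)},\qquad
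R_T=\Big(2\log\sup_{\theta\in\Theta}Z_T(\theta)\Big)^{1/2}.
\]
The supremum need not be attained, so we call $\hat\theta_T$ an MLE whenever $L_T(\hat\theta_T)\ge\frac12\sup_\theta L_T(\theta)$.

Let $H(p,q)=\|\sqrt p-\sqrt q\|_2$ and $H(\theta,\theta')=H(p_\theta,p_{\theta'})$. Distances in $\Theta$ refer to $H$. For probability densities,
\begin{equation}\label{aff}
\int\min(p^{\otimes m},q^{\otimes m})\le e^{-mH^2(p,q)/2},\qquad
\tfrac12\int|p^{\otimes m}-q^{\otimes m}|\le\sqrt m\,H(p,q).
\end{equation}
A bracket of size $\varepsilon$ is a set $\{p:p^-\le p\le p^+\text{ everywhere}\}$, where $p^\pm\ge0$ are measurable and $H(p^-,p^+)\le\varepsilon$.

Fix constants $K\ge1$, $\nu_0>0$ and $0<\kappa\le1/2$. Let $\Theta^*$ be the set of $\theta$ for which
\begin{equation}\label{mom}
\int f_\theta\log^2\frac{f_\theta}{f_0}\le KH^2(f_\theta,f_0),\qquad
\int g_\theta\log^2\frac{g_\theta}{g_0}\le KH^2(g_\theta,g_0).
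\end{equation}
This includes absolute continuity with respect to $f_0$ and $g_0$. It holds, for example, if $f_\theta\le Kf_0/4$ and $g_\theta\le Kg_0/4$. For $k\ge2$ define
\[
r_k=(2^{-k}\log k)^{1/2},\qquad S_k=\{\theta:\kappa r_k\le H(\theta,\theta_0)\le r_k\}.
\]
Let $N_k$ be the largest number of points of $S_k$ at mutual distances at least $2^{-k/2}$, and let $N_k^*$ be the corresponding number for $S_k\cap\Theta^*$. Put $N(T)=N_k$ for $2^k\le T<2^{k+1}$, and
\[
J(h)=\int_4^\infty N(T)\,e^{-h^2(T)/2}\,\frac{dT}{T}.
\]

\noindent\textbf{Condition C1:} $\mu=E_0(u_1+v_1)<\infty$.

\noindent\textbf{Condition C2:} For $0<\varepsilon\le r$, the densities of any ball of radius $r$ in $\Theta$ can be covered by at most $K(r/\varepsilon)^{\nu_0}$ brackets of size $\varepsilon$.

\noindent\textbf{Condition C3:} $1\le N_k\le KN_k^*$ for all large $k$.

\medskip
Condition C2 says that the model is finite dimensional; its exponent does not enter the test. Condition C3 is automatic if $\Theta$ is connected, contains two distinct laws, and satisfies \eqref{mom} near $\theta_0$. In general it asks for \eqref{mom} only on a fixed fraction of the model, such as one side of an unknown endpoint.

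The following \emph{box criterion} is convenient. Let $\Theta$ be a compact box in Euclidean space and $\varrho(\theta,\theta')=\max_i|\theta_i-\theta_i'|^{\alpha_i/2}$, where $0<\alpha_i\le2$. Suppose that $H\asymp\varrho$, that each $\varrho$-ball of radius $\varepsilon$ lies in a bracket of size $O(\varepsilon)$, and that $\Theta^*$ contains a non-degenerate box with a corner at $\theta_0$. A ball of small radius $\varepsilon$ then has volume of order $\varepsilon^\nu$, where $\nu=\sum_i2/\alpha_i$. Comparing volumes, with $\kappa$ small and $K$ large, gives C2, C3 and
\begin{equation}\label{dim}
N_k\asymp(\log k)^{\nu/2}.
\end{equation}

The setting of Acharya and Singh (2020) is $\theta=(\lambda,\phi)$ with
\begin{equation}\label{exp}
f_\theta(u)=a_1(u)e^{\lambda h_1(u)-k_1(\lambda)},\qquad
g_\theta(v)=a_2(v)e^{\phi h_2(v)-k_2(\phi)}.
\end{equation}
Here $\lambda_0,\phi_0$ are interior points of the natural parameter sets, and $\sigma_1^2=k_1''(\lambda_0)$, $\sigma_2^2=k_2''(\phi_0)$ are positive. Their estimators $\tilde\lambda_T,\tilde\phi_T$ maximize \eqref{lik} with the two integrals omitted. The standardized errors form the vector
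\[
V_T=\Big(\sigma_1\sqrt{E_0A(T)}\,(\tilde\lambda_T-\lambda_0),\ \sigma_2\sqrt{E_0D(T)}\,(\tilde\phi_T-\phi_0)\Big).
\]

We record three consequences of the conditions. The letters $c,C$ denote positive constants that may change from line to line. First, by C2 a ball of radius $r\ge\varepsilon$ contains at most $C(r/\varepsilon)^{\nu_0}$ points at mutual distances at least $\varepsilon$. In particular $N_k\le(\log k)^C$ for large $k$.

Second, the $j$th departure occurs by time $\sum_{i\le j}(u_i+v_i)$, and $D(T)\le A(T)+1$. By C1 and the strong law there is $0<\gamma<\min(1,E_0u_1/4)$ such that, almost surely for large $k$,
\begin{equation}\label{count}
A(T),D(T)\in(\gamma2^k,\,2^k/\gamma)\qquad(2^k\le T<2^{k+1}).
\end{equation}

Third, put $b_k=2^kk^{-1/10}$ and $\pi_k=2^kP_0(u_1+v_1>b_k)$. Call $k$ \emph{exceptional} if $\pi_k>k^{-1/10}$. Since $b_k$ grows geometrically, C1 gives $\sum b_kP_0(u_1+v_1>b_k)<\infty$. Hence
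\begin{equation}\label{exc}
\sum_kk^{-1/10}\pi_k<\infty,\qquad\sum_{k\text{ exceptional}}k^{-1/5}<\infty .
\end{equation}

\section{Upper class and lower class functions for the MLE}
Conditions C1--C3 are assumed in the lemmas. An \emph{$n$-cell} is a non-empty subset of $\Theta$ whose densities lie in one bracket of size $n^{-1/2}$. We write $h_0(T)=(2\log\log_2T)^{1/2}$ and $y_k=h^2(2^k)/2$.

\begin{lem}\label{l1}
(a) $J(h)<\infty$ if and only if $J(h\vee h_0)<\infty$, and then $h\ge h_0$ for large $T$.

(b) Let $h\ge h_0$, and let $k'=k'(k)$ be integers with $|k'-k|\le\log k$ for large $k$. Then $J(h)<\infty$ if and only if $\sum N_ke^{-y_{k'}}<\infty$.

(c) Under \eqref{dim}, $J(h)<\infty$ if and only if $J_\nu(h)<\infty$.
\end{lem}

\begin{lem}\label{l2}
Let $B$ be an $n$-cell and $\theta_*\in B$. There are a probability density $q$ with $H(q,p_{\theta_*})\le7n^{-1/2}$ and a measurable function $\Pi\ge\sup_{\theta\in B}p_\theta^{\otimes n}$ such that, for every measurable set $\Omega$,
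\[
\int_\Omega\Pi\le C\Big(\int_\Omega q^{\otimes n}\Big)^{1/2}.
\]
The constant depends only on $K$ and $\nu_0$.
\end{lem}

\begin{lem}\label{l3}
Let $B$ be an $n$-cell and $z>0$. The following bounds hold in outer $P_0$-probability.

(a) The probability that $\sup_BZ_T\ge z$ at some $T$ with $A(T)<n$ is at most $C/z$.

(b) Let $m\le n$, and let $\theta$ be at distance at least $r$ from $B$. The probability that both $\sup_BZ_T\ge z$ and $Z_T(\theta)\ge z$ at some $T$ with $A(T)<n$ and $D(T)>m$ is at most $Cz^{-1}e^{-mr^2/8}$.
\end{lem}

\begin{thm}\label{t1}
Under C1--C3,
\[
P_0\{R_T>h(T)\text{ i.o. as }T\to\infty\}=
\begin{cases}0&\text{if }J(h)<\infty,\\ 1&\text{if }J(h)=\infty.\end{cases}
\]
If \eqref{dim} holds, $J(h)$ may be replaced by $J_\nu(h)$.
\end{thm}

\begin{remark}
\begin{enumerate}
\item In all these models $\limsup R_T^2/(2\log\log T)=1$ almost surely. Under \eqref{dim}, the function $(2\log\log T+a\log\log\log T)^{1/2}$ is in the upper class exactly when $a>\nu+2$.
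\item If the arrival law is known, then $Z_T$ at departure epochs, and the martingale $Y_j$ used below, are likelihood ratios of an ordinary sample $v_1,\dots,v_d$. The proof therefore gives the same test for independent samples.
\end{enumerate}
\end{remark}

\begin{thm}\label{t2}
Under C1--C3 there are constants $0<c\le C<\infty$ such that, almost surely, every choice of the MLE satisfies
\[
c\le\limsup_{T\to\infty}\Big(\frac{T}{\log\log T}\Big)^{1/2}H(\hat\theta_T,\theta_0)\le C.
\]
\end{thm}

\begin{thm}\label{t3}
For the families \eqref{exp}, assume only C1. For either coordinate of $V_T$, the function $h$ is in the upper class if $J_1(h)<\infty$ and in the lower class otherwise. The same holds for the Euclidean norm $|V_T|$ with $J_2$ in place of $J_1$.
\end{thm}

\begin{remark}
The conditions of Acharya and Singh imply C1. They require $P_0\{|A(T)/E_0A(T)-1|\ge\varepsilon(T)\}=O(\varepsilon^{1/2}(T))$, and the same for $D(T)$, where $\varepsilon\downarrow0$ and $T^{-1}\varepsilon^{1/2}(T)\log\log T$ is integrable at infinity. Take $j=\lfloor E_0A(T)/2\rfloor$. If one of $u_1,\dots,u_j$ exceeds $T$, then $A(T)<j$. Hence $jP_0(u_1>T)=O(\varepsilon^{1/2}(T))$. Wald's identity gives $(E_0A(T)+1)E_0(u_1\wedge T)\ge T$. So the derivative of $\log E_0(u_1\wedge T)$ is $O(\varepsilon^{1/2}(T)/T)$, and $E_0u_1<\infty$. The same argument, with $(E_0D(T)+1)(E_0u_1+E_0(v_1\wedge T))\ge T$, gives $E_0v_1<\infty$.
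\end{remark}

\begin{proof}[Proof of Lemma \ref{l1}]
If $J(h)$ or $J_\nu(h)$ is finite, then $\sum e^{-y_k}<\infty$. The terms are non-increasing, so $ke^{-y_k}\to0$ and $h^2-h_0^2\to\infty$. Applying this to $h$ and to $h\vee h_0$ proves (a). For (c) we may now assume $h\ge h_0$. Both integrals converge over $\{h>2h_0\}$, and their integrands are comparable elsewhere.

For (b), let $i$ be large and $s=i+1$. Since $y_k\ge\log k$, telescoping gives
\[
\sum_{2^i\le k<2^{i+1}}N_k|e^{-y_{k'}}-e^{-y_k}|
\le i^C\sum_{2^i\le k<2^{i+1}}(e^{-y_{k-s}}-e^{-y_{k+s}})\le Ci^{C}2^{-i}.
\]
Thus convergence does not depend on the choice of $k'$. Finally, $J(h)/\log2$ lies between the series for $k'=k+1$ and $k'=k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l2}]
We use two known inequalities. Let $X_1,\dots,X_n$ be i.i.d., let $\mathcal W$ be a finite class of functions with $|w|\le F$, and put $M=\max_w\sum_i(w(X_i)-Ew)$. Theorem 2.14.2 of van der Vaart and Wellner (1996) gives
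\begin{equation}\label{vw}
E|M|\le C\sqrt n\int_0^{\|F\|_2}\sqrt{1+\log N_{[\,]}(\varepsilon)}\,d\varepsilon,
\end{equation}
where $N_{[\,]}$ is the $L^2$ bracketing number of $\mathcal W$. If $|w-Ew|\le1$ for all $w$, the inequality of Bousquet (2002) gives, for $s\ge0$,
\begin{equation}\label{bq}
\log Ee^{s(M-EM)}\le\big(n\max_w\operatorname{Var}w+2EM\big)(e^s-1-s).
\end{equation}

Let $[p^-,p^+]$ be the bracket containing $B$. Put $p_*=p_{\theta_*}$ and $G=\{0<p^+\le2p^-\}$. Outside $G$ we have $p^+\le12(\sqrt{p^+}-\sqrt{p^-})^2$, so $\int_{G^c}p^+\le12/n$. Define a probability density $q$ by
\[
c_nq=p_*1_G+p^+1_{G^c},\qquad1\le c_n\le1+12/n.
\]
Then $H(q,p_*)\le n^{-1/2}+\sqrt{c_n}-1\le7n^{-1/2}$.

Choose $I$ with $2^{-I}\le n^{-1/2}$. For $0\le i\le I$, cover $B$ by at most $K2^{i\nu_0}$ brackets of size $2^{-i}n^{-1/2}$, each contained in $[p^-,p^+]$. For $\theta\in B$ select at each level a bracket containing $p_\theta$, and let $\bar p_\theta$ be the minimum of the selected upper ends. Then $\bar p_\theta$ belongs to all the selected brackets, $p_\theta\le\bar p_\theta$, and $\int\bar p_\theta\le(1+1/n)^2\le1+3/n$.

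Let $\mathcal W$ consist of the functions $w_\theta=1_G\log(\bar p_\theta/p_*)$. It has at most $e^{C(1+I)^2}$ members, and $p_\theta\le c_nqe^{w_\theta}$. Also $|w_\theta|\le F=1_G\log(p^+/p^-)\le\log2$, and
\[
\int w_\theta q\le c_n^{-1}\int_G(\bar p_\theta-p_*)\le15/n.
\]
For a bracket $[p_i^-,p_i^+]$ of level $i$,
\[
\int_Gq\log^2\frac{p_i^+}{p_i^-}\le4\int_G\frac{p_*}{p_i^-}\Big(\sqrt{p_i^+}-\sqrt{p_i^-}\Big)^2\le\frac{8\cdot4^{-i}}n.
\]
In the same way $\int F^2q\le8/n$. Thus, in $L^2(q)$,
\[
\log N_{[\,]}\big(2^{-i}\sqrt{8/n}\big)\le C(1+i)^2\qquad(i\ge0),
\]
where for $i>I$ we use the cardinality of $\mathcal W$.

Let the $X_i$ have density $q$, and put $W=\max_w\sum_iw(X_i)\le M+15$. By \eqref{vw}, $E|M|\le C$. By \eqref{bq}, applied to the functions $w/2$ with $s=4$, we get $Ee^{2W}\le C$. Take $\Pi=c_n^nq^{\otimes n}e^W$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l3}]
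Let $\Phi\ge0$ be an integrable function of the first $n$ pairs $(u_i,v_i)$. Let $Q$ be the finite measure under which these pairs have density $\Phi$ and the later pairs are independent with density $p_0$. The history up to $T$ has a $Q$-density $L_T^\Phi$. It is obtained by integrating out the unobserved variables, subject to $u_{A(T)+1}>u_T^*$ and $v_{D(T)+1}>v_T^*$. For an event $G$ determined by this history,
\[
E_0[L_T^\Phi/L_T(\theta_0);G]=Q(G\cap\{L_T(\theta_0)>0\}).
\]
It follows that $L_T^\Phi/L_T(\theta_0)$ is a non-negative $P_0$-supermartingale. It is right continuous by monotone convergence. The maximal inequality gives
\begin{equation}\label{ville}
P_0\Big\{\sup_TL_T^\Phi/L_T(\theta_0)\ge z\Big\}\le z^{-1}\int\Phi.
\end{equation}
While $A(T)<n$, the history depends only on the first $n$ pairs, so $\sup_BL_T\le L_T^\Pi$. This proves (a).

For (b), let $\Omega=\{q^{\otimes m}\le p_\theta^{\otimes m}\}$, a condition on the first $m$ pairs. These pairs have been observed when $D(T)>m$. On $\Omega$ apply \eqref{ville} to $\Phi=\Pi1_\Omega$, and on $\Omega^c$ apply it to $\Phi=p_\theta^{\otimes n}1_{\Omega^c}$. By Lemma \ref{l2} and \eqref{aff}, both integrals are at most $C\exp\{-mH^2(q,p_\theta)/4\}$. Since $H^2(q,p_\theta)\ge r^2/2-49/n$, the result follows.
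\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
By Lemma \ref{l1} it suffices to prove the first assertion, and we may assume $h\ge h_0$. Thus $y_k\ge\log k$.

\medskip\noindent\emph{The convergent case.}
We first exclude distant parameter values. Take $n=\lceil2^k/\gamma\rceil$ and $m=\lfloor\gamma2^k\rfloor$. For $j\ge1$, the set $\{j<\sqrt nH(\theta,\theta_0)\le j+1\}$ is a union of at most $Cj^{\nu_0}$ $n$-cells. Lemma \ref{l3}(b), with the point $\theta_0$ and $z=1/2$, gives the bound $Ce^{-cj^2}$ for each. If the integer $j_0$ is large, the total over $j\ge\sqrt n\,r_{k-j_0}-1$ is $O(k^{-2})$. By \eqref{count} and the Borel--Cantelli lemma, almost surely for large $k$,
\begin{equation}\label{far}
Z_T(\theta)<\tfrac12\quad\text{if }2^k\le T<2^{k+1}\text{ and }H(\theta,\theta_0)>r_{k-j_0}.
\end{equation}

Now let $J(h)<\infty$. If $R_T>h(T)$ and $2^k\le T<2^{k+1}$, then $Z_T(\theta)>e^{y_k}$ for some $\theta$. The ball $\{H(\theta,\theta_0)\le2^{-k/2}\}$ is a union of boundedly many $n$-cells, and $\sum e^{-y_k}<\infty$. By Lemma \ref{l3}(a), this ball contains such a $\theta$ for only finitely many $k$.

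There remains the range $2^{-k/2}<H(\theta,\theta_0)\le r_{k-j_0}$. Let $l$ be the largest index with $H(\theta,\theta_0)\le r_l$. Then $\theta\in S_l$ and $2^{l-k}<\log l$, so
\[
l':=\lceil l-\log l\rceil\le k\le l+j_0.
\]
Consequently $\sup_{S_l}Z_T>e^{y_{l'}}$ at a time when $A(T)<n':=\lceil2^{l+j_0}/\gamma\rceil$. The set $S_l$ is covered by $N_l$ balls of radius $2^{-l/2}$, hence by $CN_l$ $n'$-cells. By Lemma \ref{l3}(a), the last event has outer probability at most $CN_le^{-y_{l'}}$. This is summable in $l$ by Lemma \ref{l1}(b). So $h$ is in the upper class.

\medskip\noindent\emph{The divergent case.}
Let $J(h)=\infty$. We first find crossings for a likelihood in which each period is revealed when it begins, and then return to \eqref{lik}.

\smallskip\noindent\emph{Step 1: the crossing events.}
List the $u_i$ and $v_i$ in the order in which their periods begin, with interarrival times first in case of a tie. Call the entries \emph{draws}, and let $\mathcal G_j$ be generated by the first $j$ of them. If these are $u_1,\dots,u_a$ and $v_1,\dots,v_d$, then $d\le a$, and they determine when $u_{a+1}$ and $v_{d+1}$ begin. So the type of the next draw is $\mathcal G_j$-measurable. At any finite stopping time, the variables not yet drawn are independent of the past and have their original laws. For $\theta\in\Theta^*$ the density of $P_\theta$ with respect to $P_0$ on $\mathcal G_j$ is the $P_0$-martingale
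\[
Y_j(\theta)=\prod_{i\le a}\frac{f_\theta(u_i)}{f_0(u_i)}\prod_{i\le d}\frac{g_\theta(v_i)}{g_0(v_i)}.
\]
Let $\zeta(j)$ be the position of $v_j$ in the list. It is a finite stopping time, and $\mathcal G_{\zeta(j)}$ contains the first $j$ pairs. Conditioning on these pairs and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{aff2}
E_0\sqrt{Y_{\zeta(j)}(\theta)Y_{\zeta(j)}(\theta')}\le e^{-jH^2(\theta,\theta')/2}\qquad(\theta,\theta'\in\Theta^*).
\end{equation}

Put $\Gamma=1+\lceil4\mu/E_0(u_1\wedge1)\rceil$ and
\[
n_k=\Gamma\lceil4\kappa^{-2}\rceil2^k,\qquad m_k=\lfloor\beta2^k\rfloor,\qquad x_k=y_{k+j_1}.
\]
Here $j_1$ is a fixed integer with $2^{k+j_1}\ge(1+2\mu)n_k$, and $\beta\in(0,1)$ is chosen in Step 2. Let $\Theta_k\subset S_k\cap\Theta^*$ consist of $N_k^*$ points at mutual distances at least $2^{-k/2}$, and put $q_k=N_k^*e^{-x_k}$. Then $q_k\le(\log k)^C/k$ for large $k$, and $\sum q_k=\infty$ by C3 and Lemma \ref{l1}(b).

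Let $\mathcal K$ be the set of sufficiently large non-exceptional $k$ with $x_k\le2\log k$. By \eqref{exc} the omitted indices contribute a finite sum, so $\sum_{\mathcal K}q_k=\infty$. For $k\in\mathcal K$ and $\theta\in\Theta_k$ let $\tau=\inf\{j:Y_j(\theta)>2e^{x_k}\}$ and
\[
\mathcal E_{k,\theta}=\{\zeta(m_k)\le\tau\le n_k,\text{ and the first $\tau$ draws are at most }b_k\}.
\]
The maximal inequality gives $P_0(\mathcal E_{k,\theta})\le e^{-x_k}$.

\smallskip\noindent\emph{Step 2: $P_\theta(\mathcal E_{k,\theta})\to1$.}
Limits here and in Step 3 are taken along $\mathcal K$, uniformly in $\theta\in\Theta_k$. Split according to whether $p_\theta/p_0\le k^{1/20}$, and use \eqref{mom}. This gives
\[
P_\theta\Big\{\max_{i\le n_k}(u_i+v_i)>b_k\Big\}\le Ck^{1/20}\pi_k+\frac{Cn_kr_k^2}{(\log k)^2}\to0.
\]
Since $p_\theta\le2p_0+2(\sqrt{p_\theta}-\sqrt{p_0})^2$, the variable $(u_1+v_1)\wedge b_k$ has $P_\theta$-mean at most $2\mu+2b_kr_k^2=2\mu+o(1)$. Its variance is $O(b_k)$. Also $E_\theta(u_1\wedge1)\to E_0(u_1\wedge1)$. For $j=m_k$ and $j=n_k/\Gamma$, Chebyshev's inequality therefore shows that
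\[
\sum_{i\le j}(u_i+v_i)\le3\mu j<\sum_{i\le(\Gamma-1)j}u_i
\]
with probability tending to one. On this event $\zeta(j)\le\Gamma j$.

For $j=n_k/\Gamma$, inequality \eqref{aff2} with $\theta'=\theta_0$ gives
\[
P_\theta\{Y_{\zeta(j)}(\theta)\le2e^{x_k}\}\le\sqrt2\,e^{x_k/2}e^{-j\kappa^2r_k^2/2}\le\sqrt2/k.
\]
Hence $P_\theta(\tau\le n_k)\to1$.

Let $\xi=\log(f_\theta/f_0)(u_1)$ and $H_f=H(f_\theta,f_0)\le r_k$. We have $E_\theta e^{-\xi/2}=1-H_f^2/2$ and $E_\theta(e^{-\xi/2}-1)^2\le H_f^2$. The inequality $e^{-y}-1+y\le\frac12y^2+\frac12(e^{-y}-1)^2$ and \eqref{mom} then give $E_\theta\xi\le CH_f^2$. The same holds for service times. So the increments of $\log Y_j(\theta)$ have conditional means and variances at most $C_1r_k^2$, for a constant $C_1$. Choose $\beta$ with $C_1\Gamma\beta\le1/2$. Kolmogorov's inequality for martingales gives $P_\theta(\tau\le\Gamma m_k)\le2/\log k$. This completes Step 2.

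\smallskip\noindent\emph{Step 3: the first moment.}
Under $P_\theta$, the process $Y_j^{-1/2}=Y_j(\theta)^{-1/2}$ is a supermartingale. At an interarrival draw its conditional expected decrease is $\frac12H_f^2Y_j^{-1/2}$. Start it at the first entrance of $\log Y_j$ into a given interval of length one. We find that the expected number of interarrival draws made while $\log Y_j$ is in that interval is at most $2\sqrt e/H_f^2$. (If $H_f=0$, these draws do not change $Y_j$ and can be ignored.) Each of them increases $\log Y_j$ by more than $y$ with conditional probability at most $KH_f^2/y^2$. Service draws are treated in the same way. Summing over the unit intervals below $x_k+\log2$, we obtain, for $z\ge1$,
\[
P_\theta\{\tau<\infty,\ Y_\tau>2e^{x_k+z}\}\le C\sum_{i\ge0}(i+z)^{-2}\le C/z.
\]
Let $G\in\mathcal G_j$ for a fixed $j$. Then $P_\theta(G)\to P_0(G)$, and for large $k$
\[
P_0(G\cap\mathcal E_{k,\theta})=E_\theta[Y_\tau^{-1};G\cap\mathcal E_{k,\theta}]
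\ge\tfrac12e^{-x_k-z}\big(P_0(G)-C/z-o(1)\big).
\]
Thus for each $\delta>0$ there is $c_\delta>0$, not depending on $G$ or $j$, such that
\begin{equation}\label{first}
P_0(G\cap\mathcal E_{k,\theta})\ge c_\delta e^{-x_k}\quad\text{for all large $k\in\mathcal K$, if }P_0(G)\ge\delta.
\end{equation}

\smallskip\noindent\emph{Step 4: the second moment.}
Let $X_k$ be the number of $\theta\in\Theta_k$ for which $\mathcal E_{k,\theta}$ occurs. Take $k\le l$ in $\mathcal K$. On $\mathcal E_{k,\theta}\cap\mathcal E_{l,\theta'}$, both martingales exceed $e^{x_k}$ at or after $\zeta=\zeta(m_k)$. The conditional maximal inequality and \eqref{aff2} give
\[
P_0(\mathcal E_{k,\theta}\cap\mathcal E_{l,\theta'})
\le e^{-x_k}E_0\min\{Y_\zeta(\theta),Y_\zeta(\theta')\}
\le e^{-x_k}e^{-m_kH^2(\theta,\theta')/2}.
\]
Fix $l_0$ such that $r_l\le\kappa r_k/2$ whenever $l>k+l_0$. If $l\le k+l_0$, at most $Cj^{\nu_0}$ points of $\Theta_l$ lie within $j2^{-k/2}$ of $\theta$. The sum of the last exponential over $\theta'$ is then bounded. If $k+l_0<l\le k+\log k$, then $H(\theta,\theta')\ge\kappa r_k/2$, and that sum is at most $(\log k)^Ck^{-c}$. Therefore
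\begin{equation}\label{near}
\sum_{k\le l\le k+\log k}E_0X_kX_l\le Cq_k.
\end{equation}

If $l>k+\log k$, then $\zeta(m_l)\ge m_l\ge n_k$. As $X_k$ is $\mathcal G_{n_k}$-measurable,
\[
E_0[X_k;\mathcal E_{l,\theta'}]\le e^{-x_l}E_0[X_kY_{n_k}(\theta')].
\]
Each draw multiplies the conditional mean of $\sqrt{Y_j(\theta')}$ by at least $1-r_l^2/2$. Hence $E_0(\sqrt{Y_{n_k}(\theta')}-1)^2\le n_kr_l^2$. Using $Y\le2+2(\sqrt Y-1)^2$, we get
\begin{equation}\label{distant}
E_0X_kX_l\le2q_kq_l+2q_lN_kn_kr_l^2\le2q_kq_l+q_l(\log l)^C2^{k-l}.
\end{equation}
For fixed $l$, the sum of $2^{k-l}$ over these $k$ is $O(l^{-\log2})$.

Let $W_s=\sum X_k/\sum q_k$, with both sums over $k\in\mathcal K$, $k\le s$. By \eqref{near} and \eqref{distant}, $E_0W_s^2\le C$ for large $s$. Suppose that $F=\{\sum_{\mathcal K}X_k<\infty\}$ has probability $2\delta>0$. On $F$ we have $W_s\to0$, so $E_0[W_s;F]\to0$ by uniform integrability. Given $0<\eta<\delta$, choose $G\in\bigcup_j\mathcal G_j$ with $P_0(F\triangle G)<\eta$. By \eqref{first},
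\[
c_\delta\le\liminf_sE_0[W_s;G]\le C\sqrt\eta.
\]
This is false for small $\eta$. So almost surely infinitely many of the events $\mathcal E_{k,\theta}$ occur.

\smallskip\noindent\emph{Step 5: return to the observed likelihood.}
On $\mathcal E_{k,\theta}$, let $t$ be the time at which the periods of the first $\tau$ draws have all ended. Condition on $\mathcal G_\tau$, so that $t$ is fixed. Denote the conditional laws by $P_0'$ and $P_\theta'$. By \eqref{lik}, $Z'=Z_t(\theta)/Y_\tau(\theta)$ is the conditional likelihood ratio of the history up to $t$. For $O=\{Z'<1/2\}$ it follows that $P_\theta'(O)\le\frac12P_0'(O)$.

All periods not yet drawn begin at or after $t-b_k$. Put $w=\lceil2b_k/E_0(u_1\wedge v_1\wedge1)\rceil$. Let $U$ be the event that the next $w$ interarrival times have sum greater than $b_k$, and so do the next $w$ service times. Chebyshev's inequality, after truncation at $1$, gives $P_0'(U^c)\le C/b_k$. The event $O\cap U$ depends only on these $w$ pairs. By \eqref{aff},
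\[
\tfrac12P_0'(O)\le P_0'(O)-P_\theta'(O)\le C/b_k+\sqrt w\,r_k\le Ck^{-1/25}.
\]
Since $\sum q_kk^{-1/25}<\infty$, only finitely many of the events $\mathcal E_{k,\theta}$ are accompanied by $O$. Also $D(t)\ge m_k$, and almost surely $t\le\sum_{i\le n_k}(u_i+v_i)\le2\mu n_k$ for large $k$. Thus almost surely, for infinitely many $k$, there are $\theta\in\Theta_k$ and $t$ with
\begin{equation}\label{times}
Z_t(\theta)>e^{x_k},\qquad D(t)\ge m_k,\qquad t\le2^{k+j_1}.
\end{equation}
These times tend to infinity, and $R_t^2>2x_k\ge h^2(t)$. So $h$ is in the lower class.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Since $Z_T(\hat\theta_T)\ge1/2$, the upper bound follows from \eqref{far}, whose proof did not involve $h$.

For the lower bound take $h=h_0$, so that $J(h)=\infty$. By \eqref{count}, the times in \eqref{times} satisfy $t\ge c2^k$ and $A(t)<n:=\lceil2^{k+j_1}/\gamma\rceil$ for large $k$. At these times both $Z_t(\theta)$ and $Z_t(\hat\theta_t)$ exceed $k/2$. The ball of radius $\kappa r_k/2$ about $\theta_0$ is a union of at most $(\log k)^C$ $n$-cells, all at distance at least $\kappa r_k/2$ from $\Theta_k$. Apply Lemma \ref{l3}(b) to each cell and each point of $\Theta_k$, with $z=k/2$ and $m=m_k-1$. The total probability is at most $(\log k)^Ck^{-1-c}$, which is summable. Hence $H(\hat\theta_t,\theta_0)>\kappa r_k/2$ at the times \eqref{times} for all large $k$.
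\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
We treat $|V_T|$ first. Let $\Theta$ be a small closed square centred at $\theta_0$. On it $\sup_\theta|\nabla_\theta\sqrt{p_\theta}|$ is square integrable. The Hellinger affinity of two arrival densities is
\[
\exp\{k_1((\lambda+\lambda')/2)-(k_1(\lambda)+k_1(\lambda'))/2\},
\]
and similarly for service, so $H(\theta,\theta')\asymp|\theta-\theta'|$. The integrals in \eqref{mom} are $O((\lambda-\lambda_0)^2)$ and $O((\phi-\phi_0)^2)$. By the box criterion, Theorem \ref{t1} applies with $\nu=2$.

Put $\xi_i^{(1)}=h_1(u_i)-k_1'(\lambda_0)$ and $\xi_i^{(2)}=h_2(v_i)-k_2'(\phi_0)$, with partial sums $\Sigma_j^{(1)},\Sigma_j^{(2)}$. Let
\[
U_T=\bigg(\frac{\Sigma^{(1)}_{A(T)}}{\sigma_1\sqrt{A(T)}},\ \frac{\Sigma^{(2)}_{D(T)}}{\sigma_2\sqrt{D(T)}}\bigg).
\]
By the law of the iterated logarithm, $|U_T|^2=O(\log\log T)$ almost surely. For a small fixed $\delta$ and $|s|\le\delta$, Jensen's inequality gives
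\[
\big|\log E_0(e^{s\xi_1^{(1)}}\mid u_1>a)\big|\le\frac{|s|}\delta\log\frac{C}{P_0(u_1>a)}.
\]
Almost surely $\int_{u_i}^\infty f_0\ge i^{-2}$ for large $i$, and $u_T^*<u_{A(T)+1}$. The same facts hold for service. So the two integrals in \eqref{lik} contribute $O(|\theta-\theta_0|\log T)$ to $\log Z_T(\theta)$. By \eqref{far} we need only consider $|\theta-\theta_0|^2=O(T^{-1}\log\log T)$. Taylor's formula now gives, almost surely,
\begin{equation}\label{taylor}
R_T^2=|U_T|^2+o(1),\qquad
V_{T,1}=\big(U_{T,1}+O(T^{-1/3})\big)\sqrt{E_0A(T)/A(T)},
\end{equation}
and similarly for $V_{T,2}$ with $D(T)$.

It remains to control the random normalization. The $j$th departure epoch is
\begin{equation}\label{dep}
\max_{i\le j}\,(u_1+\dots+u_{i-1}+v_i+\dots+v_j).
\end{equation}
The strong law and the renewal bound $E_0(A(T)+1)^2=O(T^2)$ show that $A(T)/E_0A(T)$ and $D(T)/E_0D(T)$ tend to $1$ almost surely. We need a rate at the times when $|U_T|$ is large.

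Put $n=\lceil2^k/\gamma\rceil$. Let $F_k$ be the event that $(\Sigma_j^{(e)})^2>\frac12\sigma_e^2j\log k$ for some $e\in\{1,2\}$ and some $\gamma2^k\le j\le n$. Define $F_{k,i}$ in the same way, with the $i$th summands omitted and $0.45$ in place of $\frac12$. Divide the range of $j$ into boundedly many intervals of ratio at most $1.1$. The exponential maximal inequality bounds the probabilities of $F_k$ and $F_{k,i}$, uniformly in $i$, by
\[
Ck^{-0.45/2.2+o(1)}=O(k^{-1/5}).
\]
Almost surely, for large $k$, all summands of index at most $n$ are bounded by $k^2$, and then $F_k$ implies every $F_{k,i}$. By independence,
\[
\sum_{i\le n}P_0\big(F_{k,i}\cap\{u_i+v_i>b_k\}\big)\le C\pi_kk^{-1/5}.
\]
Thus by \eqref{exc}, almost surely for large $k$, the event $F_k$ implies that $k$ is not exceptional and that $\max_{i\le n}(u_i+v_i)\le b_k$.

Let $O_k$ be the event that this last inequality holds and that the first $n$ partial sums of $u_i\wedge b_k$ and of $v_i\wedge b_k$ lie within $2^kk^{-1/30}$ of their means. By Bernstein's maximal inequality, the second requirement fails with probability at most $C\exp(-ck^{1/30})$. So almost surely $F_k$ implies $O_k$ for large $k$. Moreover $P_0(O_k^c)=O(k^{-1/10})$ for non-exceptional $k$.

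Put $\mu_{1k}=E_0(u_1\wedge b_k)$ and $\mu_{2k}=E_0(v_1\wedge b_k)$. On $O_k$, for $2^k\le T<2^{k+1}$, inverting the arrival epochs and \eqref{dep} gives
\[
A(T)=\frac T{\mu_{1k}}+O(2^kk^{-1/30}),\qquad
D(T)=\frac T{\mu_{1k}\vee\mu_{2k}}+O(2^kk^{-1/30}).
\]
For non-exceptional $k$, the Cauchy--Schwarz inequality gives the same formulas for $E_0A(T)$ and $E_0D(T)$. By \eqref{taylor}, therefore, $|V_T|^2=R_T^2+o(1)$ along the blocks in which $F_k$ occurs. In the other blocks $|U_T|^2\le\log k$, so both $|V_T|^2$ and $R_T^2$ are eventually below $\frac32\log\log T$.

By Lemma \ref{l1} we may assume $h\ge h_0$. Adding a constant to $h^2$ does not affect the convergence of $J_2(h)$. The test for $|V_T|$ thus follows from the test for $R_T$.

For the first coordinate take $\Theta=[\lambda_0,\lambda_0+\delta]\times\{\phi_0\}$ with $\delta$ small. Now $\nu=1$ and $R_T^2=(U_{T,1}\vee0)^2+o(1)$, and the same comparison applies to $V_{T,1}\vee0$. The second coordinate is treated likewise.
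\end{proof}

\section{Examples}
In the first two examples the parameters range over a compact box with positive coordinates, and the true value is an interior point.

\medskip\noindent\textbf{1. An unknown minimum service time.}
Let $\theta=(\lambda,\phi,\delta)$ and
\[
f_\theta(u)=\lambda e^{-\lambda u},\qquad g_\theta(v)=\phi e^{-\phi(v-\delta)}1\{v\ge\delta\}.
\]
For $\delta\le\delta'$ the affinity of two service densities is $2\sqrt{\phi\phi'}(\phi+\phi')^{-1}e^{-\phi(\delta'-\delta)/2}$. Hence
\[
H^2(\theta,\theta')\asymp(\lambda-\lambda')^2+(\phi-\phi')^2+|\delta-\delta'|.
\]
For $\phi'\le\phi\le\phi''$ and $\delta'\le\delta\le\delta''$ we have
\[
\phi'e^{-\phi''(v-\delta')}1\{v\ge\delta''\}\le g_\theta(v)\le\phi''e^{-\phi'(v-\delta'')}1\{v\ge\delta'\}.
\]
With the similar bounds on $f_\theta$, this gives brackets of the required size. If $\delta\ge\delta_0$, then on the support of $g_\theta$
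\[
\log(g_\theta/g_0)=\log(\phi/\phi_0)-(\phi-\phi_0)(v-\delta)+\phi_0(\delta-\delta_0),
\]
so \eqref{mom} holds. The box criterion gives $\nu=1+1+2=4$. The test is $J_4$, although there are three parameters. For the $M/M/1$ queue, where $\delta=0$ is known, it is $J_2$.

If only $\delta$ is unknown, then $\nu=2$ and $R_T^2/2=\phi_0D(T)(\min_{i\le D(T)}v_i-\delta_0)+o(1)$. This recovers the test of Robbins and Siegmund (1972) for non-decreasing $h$.

\medskip\noindent\textbf{2. Shifted gamma service.}
Let the arrivals be Poisson with unknown rate $\lambda$. Let the service density be $g_\delta(v)=g(v-\delta)$, where $g$ is the gamma density with unit scale and known shape $1<\alpha<2$. For a small shift $\Delta$, the interval $(0,2\Delta)$ contributes a term of exact order $\Delta^\alpha$ to $H^2(g,g_\Delta)$. The rest is at most $\Delta^2\int_\Delta^\infty((\sqrt g)')^2=O(\Delta^\alpha)$. So $H^2(g_\delta,g_{\delta'})\asymp|\delta-\delta'|^\alpha$, and the Fisher information is infinite; this is a singularity of the kind studied by Ibragimov and Has'minskii (1981).

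The function $e^{-\delta}g_\delta(v)$ is non-increasing in $\delta$. The shifts in $[\delta,\delta+\Delta]$ therefore lie in the bracket $[e^{-\Delta}g_{\delta+\Delta},e^\Delta g_\delta]$, of size $O(\Delta^{\alpha/2})$. For the same reason $g_\delta\le e^{\delta-\delta_0}g_{\delta_0}$ when $\delta\ge\delta_0$, which gives \eqref{mom}. The test is $J_\nu$ with $\nu=1+2/\alpha$. If $\lambda$ is known, then $\nu=2/\alpha$, and Theorem \ref{t2} gives
\[
0<\limsup_{T\to\infty}(T/\log\log T)^{1/\alpha}|\hat\delta_T-\delta_0|<\infty\quad\text{a.s.}
\]

\medskip\noindent\textbf{3. Condition C3 cannot be omitted.}
Let the arrival law be known, with finite mean. Let service be uniform on $(0,\theta)$, with $1\le\theta\le2$ and $\theta_0=1$. Then C1 and C2 hold and $N_k\asymp\log k$, but $\Theta^*=\{\theta_0\}$. With $j=D(T)+1$,
\[
Z_T(\theta)=\theta^{-j}\,\frac{\theta-v_T^*}{1-v_T^*}\le1+\frac1{j(1-v_j)}.
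\]
By the Borel--Cantelli lemma, $1/(j(1-v_j))\le(\log j)(\log\log j)^{3/2}$ for large $j$. So $h(T)=(2\log\log T+4\log\log\log T)^{1/2}$ is in the upper class, although $J(h)=\infty$.

\section*{References}
\begin{list}{}{\leftmargin0pt}
\item {\bf Acharya, S. K.} (1999). On normal approximation for maximum likelihood estimation from single server queues, {\it Queueing Systems}, {\bf31}, 207--216.
\item {\bf Acharya, S. K. and Singh, S. K.} (2020). Upper and lower class functions for maximum likelihood estimator for single server queues, arXiv:2002.05949.
\item {\bf Basawa, I. V. and Prabhu, N. U.} (1988). Large sample inference from single server queues, {\it Queueing Systems}, {\bf3}, 289--304.
\item {\bf Bousquet, O.} (2002). A Bennett concentration inequality and its application to suprema of empirical processes, {\it C. R. Math. Acad. Sci. Paris}, {\bf334}, 495--500.
\item {\bf Clarke, A. B.} (1957). Maximum likelihood estimates in a simple queue, {\it Ann. Math. Statist.}, {\bf28}, 1036--1040.
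\item {\bf Dierickx, G. and Einmahl, U.} (2018). A general Darling--Erd\H{o}s theorem in Euclidean space, {\it J. Theoret. Probab.}, {\bf31}, 1142--1165.
\item {\bf Feller, W.} (1946). The law of the iterated logarithm for identically distributed random variables, {\it Ann. of Math.}, {\bf47}, 631--638.
\item {\bf Gassiat, E. and van Handel, R.} (2013). Consistent order estimation and minimal penalties, {\it IEEE Trans. Inform. Theory}, {\bf59}, 1115--1128.
\item {\bf Ibragimov, I. A. and Has'minskii, R. Z.} (1981). {\it Statistical Estimation: Asymptotic Theory}, Springer, New York.
\item {\bf Kochen, S. and Stone, C.} (1964). A note on the Borel--Cantelli lemma, {\it Illinois J. Math.}, {\bf8}, 248--251.
\item {\bf Lorden, G.} (1970). On excess over the boundary, {\it Ann. Math. Statist.}, {\bf41}, 520--527.
\item {\bf Robbins, H. and Siegmund, D.} (1972). On the law of the iterated logarithm for maxima and minima, {\it Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, {\bf3}, 51--70.
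\item {\bf Shtarkov, Yu. M.} (1987). Universal sequential coding of single messages, {\it Problems Inform. Transmission}, {\bf23}, 175--186.
\item {\bf Siegmund, D.} (1985). {\it Sequential Analysis}, Springer, New York.
\item {\bf van der Vaart, A. W. and Wellner, J. A.} (1996). {\it Weak Convergence and Empirical Processes}, Springer, New York.
\item {\bf Wong, W. H. and Shen, X.} (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs, {\it Ann. Statist.}, {\bf23}, 339--362.
\end{list}
\end{document}
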